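\documentclass[a4paper]{article}

\usepackage{amsmath, amsfonts, amsthm, url, hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}

\begin{document}

\title{A stage hierarchy for group testing \\ in the linear regime}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
We ask what each stage of adaptivity is worth in group testing when the prevalence $p$ is constant and the number of items is large. Let $c_s(p)$ be the optimal expected number of tests per item with $s$ stages and arbitrary pools. We show that for $p<1-3^{-1/3}$ every additional stage strictly lowers $c_s(p)$. Between this point and Ungar's cutoff $(3-\sqrt5)/2$ we find $c_s(p)$ exactly for every $s$, and only every second stage helps. At every prevalence below Ungar's cutoff, coming within $\epsilon$ of the fully adaptive optimum takes at least $(1-o(1))\ln(1/\epsilon)/\ln\ln(1/\epsilon)$ stages. Allowing a vanishing fraction of the items to be misclassified changes none of the values $c_s(p)$. In particular, below the cutoff no bounded number of stages attains the counting bound, although two stages attain it in the sparse regime.
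\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Group testing}

In group testing we must find the set $S$ of defective items in a population of $n$ items. A test is applied to a pool of items, and it is positive exactly when the pool meets $S$. The problem is due to Dorfman \cite{dorfman}, and \cite{survey} is a general reference.

We take each item to be defective independently with probability $p$, and write $q=1-p$. We work in the \emph{linear regime}, where $p$ stays fixed as $n\to\infty$. The cost of an algorithm is its expected number of tests $\E T$. An algorithm is \emph{zero-error} if it always finds $S$. The \emph{counting bound} says that such an algorithm has $\E T\ge nH(p)$, where $H$ is the binary entropy.

\subsection{Testing in stages}

An \emph{$s$-stage algorithm} runs its tests in $s$ batches. The pools in a batch may depend in any way on the outcomes of earlier batches. Let $T_s(n)$ be the least cost of a zero-error $s$-stage algorithm, with $s=\infty$ meaning that the number of stages is unrestricted. Running two algorithms side by side shows that $T_s$ is subadditive, so we may define
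\[ c_s(p)=\lim_{n\to\infty}\frac{T_s(n)}{n}=\inf_n\frac{T_s(n)}n . \]
An optimal algorithm for a given $n$ has finitely many stages, so $c_s(p)$ decreases to $c_\infty(p)\ge H(p)$ as $s\to\infty$. This sequence describes the trade-off between time and tests. Two prevalences will matter:
\[ p_1=1-3^{-1/3}\approx0.307, \qquad p_2=\frac{3-\sqrt5}{2}\approx0.382 . \]

Earlier work concerns mostly $s=1$, $2$ and $\infty$. With one stage, individual testing is optimal even if a small error probability is allowed \cite{anew,bps}. With two stages, Dorfman's algorithm beats individual testing when $p<p_1$, and M\'ezard and Toninelli \cite{mt} showed that $c_2(p)\sim p\ln(1/p)/(\ln2)^2$ as $p\to0$. Our starting point is Aldridge's paper \cite{conservative}, which proposes two stages as a compromise between speed and cost. It gives lower bounds at every prevalence, and shows that the designs of Broder and Kumar \cite{google} are nearly optimal among \emph{conservative} two-stage algorithms, which confirm each defective by an individual test.

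With unlimited stages, Ungar \cite{ungar} proved that $T_\infty(n)=n$ for $p>p_2$, and that pooling helps for $p<p_2$. The optimum within the restricted class of nested algorithms is understood \cite{sobel,yao,zaman}, and is within about $5\%$ of the counting bound for $p\le1/2$ \cite{rates}. For $s\ge3$ we know of no lower bound on $c_s(p)$ other than those that hold for $c_\infty(p)$.

In the sparse regime, with about $n^\theta$ defectives for some $\theta<1$, few stages are needed. Damaschke and Muhammad \cite{damaschke} reached the counting bound to first order with four stages. Scarlett \cite{scarlett} reached it with two stages and vanishing error probability, and Coja-Oghlan \emph{et al.}\ \cite{coja} did so in polynomial time. Errors matter in that regime, since zero-error two-stage algorithms need more tests by a factor of at least $1/\ln2$ \cite{mt}.

This leaves two questions about the linear regime. Is some fixed number of stages as good as full adaptivity? Can a small chance of error save tests?

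\subsection{Main results}

Our first result says exactly when one more stage helps.

\begin{theorem}\label{main}
\begin{enumerate}
\item[(a)] If $0<p<p_1$, then $c_1(p)>c_2(p)>c_3(p)>\cdots$.
\item[(b)] If $p_1\le p\le p_2$, then for every $s\ge1$,
\[ c_s(p)=\frac{2-q^2}{1+q}+\frac{q^2-p}{1+q}\left(\frac p2\right)^{\lfloor (s-1)/2\rfloor}. \]
In particular, $c_1=c_2>c_3=c_4>c_5=c_6>\cdots$ for $p_1\le p<p_2$.
\end{enumerate}
\end{theorem}

For $p\ge p_2$ all the $c_s(p)$ equal $1$, by Ungar's theorem and part (b). Thus a bounded number of stages can match full adaptivity only when pooling is useless. The next result bounds the gap.

\begin{theorem}\label{gap}
For each $0<p<p_2$ there is a constant $K$ such that, for every $s\ge1$,
\[ c_s(p)\ \ge\ c_\infty(p)+(Ks)^{-s}\ \ge\ H(p)+(Ks)^{-s}. \]
\end{theorem}

So coming within $\epsilon$ of $c_\infty(p)$ takes at least $(1-o(1))\ln(1/\epsilon)/\ln\ln(1/\epsilon)$ stages as $\epsilon\to0$. For $p_1\le p<p_2$, Theorem \ref{main} shows that the true number is $2\ln(1/\epsilon)/\ln(2/p)+O(1)$. No bound valid for all $p<p_2$ can therefore be better by more than a factor of order $\ln\ln(1/\epsilon)$.

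The third result extends both theorems to algorithms that make mistakes.

\begin{theorem}\label{errors}
For each $0<p<1$ there is a constant $K$ with the following property. Let $1\le s\le\infty$ and $0<\eta<1/2$. Every $s$-stage algorithm, possibly randomised, that misclassifies at most $\eta n$ items on average has
\[ \E T\ \ge\ \left(c_s(p)-\frac{K}{\ln(1/\eta)}\right)n . \]
\end{theorem}

An algorithm with error probability at most $\eta$ satisfies the hypothesis. Hence zero error, vanishing error probability and vanishing error rate per item all lead to the same value $c_s(p)$.

Along the way we show that for $p\ge p_1$ no conservative algorithm beats individual testing, however many stages it has (Theorem \ref{cons}). The corresponding bound in \cite{conservative} needs $p\ge p_2$.

We do not find the value of $c_s(p)$ for $p<p_1$. Nor do we know whether the gap in Theorem \ref{gap} is always at least exponential in $s$.

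Two ideas in the proofs are borrowed. The use of hidden items and positive correlation in Section \ref{secerr} follows \cite{mt,anew,conservative}. Comparing the runs of an algorithm on sets that differ in one or two items goes back to Ungar \cite{ungar}.

\section{Numerical values}

Table \ref{tab} evaluates the formula of Theorem \ref{main}(b). Its entries are optimal over all pooling designs. In this range the second stage is worth nothing, while the third captures a fraction $1-p/2$, more than $80\%$, of everything that adaptivity can save.

\begin{table}[h]
\caption{Optimal number of tests per item $c_s(p)$, and the counting bound.}\label{tab}
\begin{center}
\begin{tabular}{ccccccc}
\hline
$p$ & $s=1,2$ & $s=3,4$ & $s=5,6$ & $s=7,8$ & $s=\infty$ & $H(p)$\\
\hline
$0.31$ & $1$ & $0.91695$ & $0.90408$ & $0.90208$ & $0.90172$ & $0.89317$\\
$1/3$ & $1$ & $0.94444$ & $0.93519$ & $0.93364$ & $0.93333$ & $0.91830$\\
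$0.35$ & $1$ & $0.96375$ & $0.95741$ & $0.95630$ & $0.95606$ & $0.93407$\\
\hline
\end{tabular}
\end{center}
\end{table}

\section{Algorithms for testing in stages}

Algorithms are deterministic unless we say otherwise. Randomisation cannot lower the cost of zero-error testing, as we may fix the best random seed. We write $S+i$ and $S-i$ for the result of adding or removing an item. With $\lambda=p/q$, we have $\PP(S+i)=\lambda\PP(S)$ for $i\notin S$, and $1+\lambda=1/q$.

\subsection{Individual testing}

The \emph{history} after stage $j$ is the list of tests and outcomes so far. We use the following terms.
\begin{itemize}
\item An item is a \emph{possible defective} if it has been in no negative test. The set of these after stage $j$ is $V_j$, with $V_0$ the set of all items.
\item A possible defective is a \emph{definite defective} if it is the only possible defective in some test so far. Otherwise it is \emph{undetermined}. The set of undetermined items is $U_j$.
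\item An item is \emph{pivotal} if it is the only defective in some test so far. Such a test is a \emph{witness} for it.
\end{itemize}
The first two notions depend only on the history, while the third also depends on $S$.

\begin{lemma}\label{basic}
Condition on the history after stage $j$.
\begin{enumerate}
\item[(i)] The sets that give this history are the subsets of $V_j$ that meet every positive test. In particular, adding items of $V_j$ to $S$ does not change the history.
\item[(ii)] Given also the statuses of any other items, an item of $V_j$ is defective with probability at least $p$. So $S$ stochastically dominates the i.i.d.\ prior on $V_j$.
\item[(iii)] If an item of $V_j$ is defective with probability $\pi$, then it is pivotal with probability $(\pi-p)/q$.
\item[(iv)] Finishing with zero error in one more stage takes $|U_j|$ tests, and testing the items of $U_j$ individually is optimal.
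\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) is immediate. Fix $i\in V_j$ and the statuses of all other items. By (i), either some positive test has no other defective, and $i$ is pivotal, or both statuses of $i$ give the history, and $i$ is defective with probability $p$. This gives (ii) and (iii). For $i\in U_j$, both $V_j$ and $V_j-i$ give the history. Only a test that meets $V_j$ exactly in $\{i\}$ separates them, which gives (iv).
\end{proof}

Part (iv) is well known; see \cite{mt,conservative}.

\subsection{Pooling across copies}\label{copies}

Let $p'<1$, and suppose that some items are independent, each defective with probability at most $p'$. There are two classical ways to learn their statuses.
\begin{description}
\item[Dorfman's algorithm] tests three items together, and tests them individually in the next stage if the pool is positive. It saves at least $3(1-p')^3-1$ tests per triple on average, which is positive for $p'<p_1$.
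\item[Ungar's algorithm] tests $\{a,b\}$, then $a$ if the pool is positive, then $b$ if $a$ is positive. It saves at least $(1-p')^2-p'$ tests per pair on average, which is positive for $p'<p_2$.
\end{description}

We will apply these in the middle of another algorithm, where the items are no longer independent. To do so, run $N$ copies of that algorithm on disjoint populations. Given their histories, the copies are independent. Suppose each copy selects some of its items on the basis of its history. Choosing greedily, we can arrange all but at most $2n$ of the selected items into pairs, or into triples, whose members come from different copies. The combined algorithm acts on $Nn$ items, and the leftover items have no effect on its cost per item as $N\to\infty$.

\subsection{The pairwise algorithm}

The next algorithm is the pairwise algorithm of \cite{sobel,yao}, run in parallel and stopped early.

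\begin{theorem}\label{upper}
For every $p$ and $s$, the right-hand side in Theorem \ref{main}(b) is an upper bound on $c_s(p)$.
\end{theorem}

\begin{proof}
A \emph{round} takes two stages. Split the remaining items into pairs, testing any odd item alone, and test each pair. Then test the first item of each positive pair. If it is negative, its partner is defective. If it is positive, its partner passes to the next round. The items that pass are again independent with prevalence $p$.

Up to $O(1)$ terms, a round uses $(2-q^2)/2$ tests per item on average and passes on a fraction $p/2$ of the items. Perform $r=\lfloor(s-1)/2\rfloor$ rounds, and then test what is left individually. The limiting cost per item is
\[ \frac{2-q^2}{2}\cdot\frac{1-(p/2)^r}{1-p/2}+\left(\frac p2\right)^r=\frac{2-q^2}{1+q}+\frac{q^2-p}{1+q}\left(\frac p2\right)^r. \qedhere \]
\end{proof}

\subsection{Adding a stage}

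Any algorithm whose last stage is large can be improved by splitting that stage in two.

\begin{lemma}\label{split}
Let $p<p_1$ and $\rho>0$. There is $\sigma=\sigma(p,\rho)>0$ such that, if a zero-error $s$-stage algorithm has $\E T\le n$ and $\E|U_{s-1}|\ge\rho n$, then $c_{s+1}(p)\le\E T/n-\sigma$.
\end{lemma}

\begin{proof}
We may assume that stage $s$ tests $U=U_{s-1}$ individually. Fix $p'\in(p,p_1)$. Call an item of $U$ \emph{light} if it is defective with probability at most $p'$, given the history after stage $s-1$.

Suppose there are at least $\rho n/2$ light items on average. Apply Dorfman's algorithm to them across copies, in stages $s$ and $s+1$. This saves at least $\rho\,(3(1-p')^3-1)/6$ tests per item.

Otherwise, by Lemma \ref{basic}(iii), on average at least $\kappa\rho n/2$ items of $U$ are pivotal, where $\kappa=(p'-p)/q$. Different pivotal items have different witnesses. By Lemma \ref{basic}(ii), a test with $w$ items in $V_{s-1}$ contains exactly one defective with conditional probability at most $\PP(\mathrm{Bin}(w,p)\le1)$. Choose $w_0$ so that this is at most $\kappa\rho/4$ for all $w>w_0$. Since $\E T\le n$, on average at least $\kappa\rho n/4$ items of $U$ have a witness with at most $w_0$ items in $V_{s-1}$. The other possible defectives in a witness are nondefective, so they lie in $U$.

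Now postpone the test of each item of $U$ to stage $s+1$ independently with probability $1/2$. Omit a postponed test if its item has become a definite defective. This happens whenever the item is postponed and the other possible defectives in its witness are not. We save at least $2^{-w_0}\kappa\rho/4$ tests per item.
\end{proof}

\section{Lower bounds}

\subsection{Lower bound for testing with errors}\label{secerr}

Call an item \emph{hidden} if every test that contains it contains a defective other than itself. Equivalently, $S-i$ and $S+i$ give the same history. As in \cite{conservative}, put
\[ f=\max_{w\ge2}\left\{-w\ln(1-q^{w-1})\right\}<\infty . \]

\begin{lemma}\label{hidden}
Take any $s$ stages of tests, with $s$ finite, and let $h$ be the expected number of items hidden at the end. Then for every $x>0$,
\[ c_s(p)\,n\ \le\ (1+f/x)\,\E T+\mathrm e^x h . \]
\end{lemma}

\begin{proof}
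Condition on the history after stage $s-1$. This fixes all $T$ tests, including those of stage $s$. Let $w_t$ be the number of items of $V=V_{s-1}$ in test $t$. Let $Q$ be the set of items of $V$ that lie in no test with $w_t=1$.

An item of $U_{s-1}\setminus Q$ is the only item of $V$ in some test of stage $s$. So replacing stage $s$ by individual tests of $U_{s-1}$ adds at most $|Q|$ tests. The result is a zero-error algorithm, and hence
\[ c_s(p)\,n\le\E T+\E|Q| . \]

For $i\in Q$ put $\ell(i)=-\sum_{t\ni i}\ln(1-q^{w_t-1})$. Being hidden is an intersection of increasing events, one for each test containing $i$. Harris's inequality \cite{harris} says that increasing events are positively correlated under a product measure. Together with Lemma \ref{basic}(ii), it shows that $i$ is hidden with conditional probability at least $\mathrm e^{-\ell(i)}$. So the number of $i\in Q$ with $\ell(i)\le x$ has mean at most $\mathrm e^xh$. Since $\sum_{i\in Q}\ell(i)\le fT$, at most $fT/x$ items of $Q$ have $\ell(i)>x$.
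\end{proof}

\begin{proof}[Proof of Theorem \ref{errors}]
An algorithm gives the same answer on $S-i$ and $S+i$ when $i$ is hidden. It therefore misclassifies at least $\min\{p,q\}\,h$ items on average. This inequality and Lemma \ref{hidden} are linear, so they extend to randomised algorithms by averaging over the seed. They also cover $s=\infty$, because a deterministic algorithm that always stops has some finite number $s'$ of stages, and $c_{s'}\ge c_\infty$.

We may assume $\E T\le n$. Taking $x=\frac12\ln(1/\eta)$ gives
\[ c_s(p)\le\frac{\E T}{n}+\frac{2f}{\ln(1/\eta)}+\frac{\sqrt\eta}{\min\{p,q\}} , \]
and the last term is $O(1/\ln(1/\eta))$.
\end{proof}

The same lemma shows that, if stage $s$ is useful, then it must be large. This lets us climb the hierarchy.

\begin{proof}[Proof of Theorem \ref{main}(a)]
For $s=1$ we have $|U_0|=n$, so Lemma \ref{split} gives $c_2<c_1$. Now let $s\ge2$ and suppose $c_s<c_{s-1}$. Choose $x$ with $(1+f/x)c_s<c_{s-1}$.

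Take an optimal $s$-stage algorithm on $n$ items, and apply Lemma \ref{hidden} to its first $s-1$ stages. Hidden items are undetermined, so
\[ c_{s-1}\,n\le(1+f/x)\,T_s(n)+\mathrm e^x\,\E|U_{s-1}| . \]
Hence $\E|U_{s-1}|\ge\rho n$ for some $\rho>0$ and all large $n$. Lemma \ref{split} gives $c_{s+1}\le T_s(n)/n-\sigma$, and letting $n\to\infty$ gives $c_{s+1}<c_s$.
\end{proof}

\subsection{Lower bound at every prevalence}

We now prove Theorem \ref{gap}. We follow the number of nondefective items that are still possible defectives. It starts at about $qn$ and must end at $0$. We show that it can fall only by a factor $O(s)$ per stage, unless the algorithm wastes tests that an adaptive algorithm could avoid.

\begin{proof}[Proof of Theorem \ref{gap}]
Fix a zero-error $s$-stage algorithm, and put
\[ R=\E T-c_\infty(p)\,n\ge0, \qquad Z_j=\E|V_j\setminus S| . \]
Then $Z_0=qn$, and $Z_s=0$ by Lemma \ref{basic}(i). Constants $K_1,K_2,\dots$ depend only on $p$.

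We use one principle three times. Suppose an adaptive procedure, run on many copies if necessary, learns the outcomes of all the tests of our algorithm with fewer tests. That procedure is zero-error, so its expected saving per copy is at most $R$. The procedure may ignore anything else that it learns, so all conditional probabilities below refer to the history of the original algorithm.

\emph{Step 1: items in many tests.} Let $d=\lceil2/p\rceil$. In each stage $j$, repeat the following while possible: find an item of $V_{j-1}$ that lies in at least $d$ unmarked tests of the stage, and mark those tests. Afterwards each item of $V_{j-1}$ lies in fewer than $d$ unmarked tests of stage $j$.

If an item caused $m\ge d$ tests to be marked, we could test it first and omit those tests when it is defective. This saves at least $pm-1\ge pm/2$ tests on average. So the expected number of marked tests, over all stages, is at most $2R/p$.

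Now fix $j$ and write $V=V_{j-1}$. Let $I$ be the set of items that are the only member of $V$ in some test of stage $j$, and let $J=V\setminus I$.

\emph{Step 2: items that are not tested alone.} Let $b\in J$, and condition on the history before stage $j$ and on $b\notin S$. Each unmarked test of stage $j$ containing $b$ contains another item of $V$. By Lemma \ref{basic}(ii), all these tests are positive with probability at least $p^d$. In that case either $b\in V_j$, or $b$ lies in a negative marked test.

A test with $w$ items of $V$ removes on average at most $wq^w\le1/p$ items from $V$. Therefore
\begin{equation}\label{J}
\E|J\setminus S|\le p^{-d}\left(Z_j+2R/p^2\right).
\end{equation}

\emph{Step 3: items that are tested alone.} Fix $p'\in(p,p_2)$. Let $I_0$ consist of the items of $I$ that are defective with conditional probability at most $p'$, and let $I_1=I\setminus I_0$. Applying Ungar's algorithm to $I_0$ across copies shows that
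\begin{equation}\label{I0}
\E|I_0|\le K_1R .
\end{equation}

By Lemma \ref{basic}(iii), on average at least $\kappa\,\E|I_1|$ items of $I_1$ are pivotal after stage $j-1$, where $\kappa=(p'-p)/q$. Let $w_0$ be the least positive integer with $sd\,q^{w_0}\le\kappa/2$, so that $w_0\le K_2s$. Choose a witness for each such pivotal item $a$, and let $A$ be the set of items of $V$ in that witness. At least one of four cases holds.
\begin{enumerate}
\item The witness is marked. A test is a witness for at most one item, so this case accounts for at most $2R/p$ items on average.
\item The witness is unmarked and $|A|>w_0$. The item $a$ lies in fewer than $sd$ unmarked earlier tests. Each one with more than $w_0$ items of $V$ is a witness for $a$ with conditional probability at most $q^{w_0}$. This accounts for at most $\frac\kappa2\E|I_1|$ items.
\item The witness is unmarked and $A$ contains some $b\in J$. Then $b\notin S$, and $b$ lies in fewer than $sd$ unmarked earlier tests. This accounts for at most $sd\,\E|J\setminus S|$ items.
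\item $A\subseteq I$ and $|A|\le w_0$. We could test the items of $I$ in a uniformly random order, omitting any that have become definite defectives. With probability at least $1/w_0$, the item $a$ comes last in $A$ and its test is omitted. So this accounts for at most $w_0R$ items.
\end{enumerate}
Adding the four cases gives
\begin{equation}\label{I1}
\tfrac\kappa2\,\E|I_1|\le(2/p+K_2s)R+sd\,\E|J\setminus S| .
\end{equation}

\emph{Step 4: iteration.} We have $Z_{j-1}\le\E|J\setminus S|+\E|I_0|+\E|I_1|$. By \eqref{J}, \eqref{I0} and \eqref{I1},
\[ Z_{j-1}+R\le K_3s\,(Z_j+R) . \]
Applying this for $j=1,\dots,s$ gives $qn\le(K_3s)^sR$. The theorem follows with $K=K_3/q$.
\end{proof}

\subsection{Lower bound for conservative testing}

Exact results need a finer count. Fix a zero-error algorithm, and consider its \emph{run} on each set $S$. Two sets \emph{agree before stage $j$} if they give the same history after stage $j-1$. Their runs then use the same tests in stage $j$.

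For a test $t$ in stage $j$, let $A_t$ be its set of items in $V_{j-1}$, and let $w_t=|A_t|$. We need three more terms, all relative to the run on $S$.
\begin{itemize}
\item The items \emph{cleared} in stage $j$ are those of $C_j=V_{j-1}\setminus V_j$.
\item An item $i\in C_j$ is \emph{settled} if, in the run on $S+i$, no test after stage $j$ has $i$ as its only defective. Let $e_j$ be the number of settled items in $C_j$.
\item A test $t$ is a \emph{repeat} if some positive test from an earlier stage has all of its defectives inside $t$. Let $F$ be the number of repeats that contain exactly two defectives.
\end{itemize}

\begin{lemma}\label{count}
We have $n-\E T\le\E\sum_jD_j-\E F$, where
\[ D_j=|C_j|+\lambda e_j-\sum_{t\text{ negative, in stage }j}(1+\lambda)^{w_t} . \]
\end{lemma}

\begin{proof}
Fix a history before stage $j$ and a test $t$ of that stage. By Lemma \ref{basic}(i), $t$ is not a repeat exactly when $S\setminus A_t$ gives the same history. The sets $S$ with this property are the unions $S_0\cup B$, where $S_0$ gives the history and makes $t$ negative, and $B\subseteq A_t$. Their total probability is $(1+\lambda)^{w_t}$ times that of the sets $S_0$. Thus
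\[ \E T=\E\sum_{t\text{ negative}}(1+\lambda)^{w_t}+\E(\#\text{ repeats}) . \]

Suppose $i\in C_j$ is not settled in the run on $S$. In the run on $S+i$, it is the only defective in a test of stage $j$, and again in a later test. The later test is a repeat with one defective, and together with $S+i$ it determines $i$ and $S$. Hence
\[ \E(\#\text{ repeats})\ge\lambda\,\E\sum_j(|C_j|-e_j)+\E F . \]
Finally, every nondefective is cleared exactly once, so $n=(1+\lambda)\,\E\sum_j|C_j|$. Combining the three relations proves the lemma.
\end{proof}

For $p\ge p_1$ we have $1+\lambda\ge3^{1/3}$, and so
\begin{equation}\label{cube}
w\le(1+\lambda)^w\qquad\text{for every integer }w\ge0 .
\end{equation}

\begin{theorem}\label{cons}
Let $p\ge p_1$. Every zero-error adaptive algorithm that tests each defective on its own has $\E T\ge n$.
\end{theorem}

\begin{proof}
Treat each test as a stage. Let $t$ be negative in the run on $S$, with $w_t\ge2$, and let $i\in A_t$. The individual test of $i$ in the run on $S+i$ must come after $t$, so $i$ is not settled. By \eqref{cube}, this stage has $D_j\le0$. The same is clear when $w_t\le1$ or $t$ is positive. Now apply Lemma \ref{count}.
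\end{proof}

\subsection{Exact lower bound at high prevalence}

The following bound matches Theorem \ref{upper}, and so completes the proof of Theorem \ref{main}(b).

\begin{theorem}\label{exact}
Let $p_1\le p\le p_2$. For all $n$ and $s$,
\[ n-T_s(n)\le n\,\frac{q^2-p}{1+q}\left(1-\left(\frac p2\right)^{\lfloor(s-1)/2\rfloor}\right). \]
\end{theorem}

Lemma \ref{count} credits the possible savings to negative tests. We will give each nondefective item a budget, and make the items pay for those savings. The prices are chosen so that the pairwise algorithm spends every budget exactly.

\begin{proof}
The case $s=1$ is Lemma \ref{basic}(iv). Fix a zero-error algorithm with $s\ge2$ stages whose last stage tests $U_{s-1}$ individually.

\emph{Step 1: prices.} Our range of $p$ has $0.442<\lambda<0.619$. Put $g=1-\lambda-\lambda^2$, so that $0\le g<0.363$ and $\lambda(1+\lambda)=1-g>1/2$. Define $v_j=0$ for $j\ge s-1$, and
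\begin{equation}\label{rec}
(2+2\lambda)\,v_j=g+\lambda v_{j+2}\qquad\text{for }j\le s-2 .
\end{equation}
For $j\le s$ the solution is $v_j=v^*\big(1-(p/2)^{\lfloor(s-j)/2\rfloor}\big)$, where $v^*=g/(2+\lambda)$. The prices do not increase with $j$. Since $qv^*=(q^2-p)/(1+q)$, our goal is
\begin{equation}\label{goal}
n-\E T\le qn\,v_1 .
\end{equation}

We record two estimates. First, $v^*<0.15<p/2$. Second, for $j\le s-2$,
\begin{equation}\label{chain}
v_j\ \ge\ \frac{g}{2+2\lambda}\ \ge\ (1+\lambda)\left(\tfrac12-\lambda\right)\ \ge\ 1-\lambda(1+\lambda)^2 .
\end{equation}
The differences in the last two inequalities are $\lambda(1-2g)/(2+2\lambda)$ and $\lambda^3+\lambda^2+\lambda/2-1/2$. Both are positive in our range.

\emph{Step 2: dividing $D_j$ among the tests.} In the run on $S$, let $d_i$ be the number of negative tests of stage $j$ that contain $i\in C_j$. Call $i$ \emph{private} if $d_i=1$ and \emph{shared} otherwise. Let the negative test $t$ have $u_t$ private and $m_t$ shared items in $A_t$.

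If $a$ and $b$ are private items of the same test, then $S+a$ and $S+b$ agree through stage $j$. In the first stage where their outcomes differ, some test avoids $S$ and contains exactly one of $a,b$. That item is not settled. So each test has at most one settled private item. It follows that $D_j\le\sum_tG_t$, summed over the negative tests of stage $j$, where
\[ G_t=u_t+\lambda\mathbf 1\{u_t\ge1\}+\sum_{i\in A_t\text{ shared}}\frac{1+\lambda}{d_i}-(1+\lambda)^{w_t} . \]
In particular, $D_s\le0$.

We claim that also $D_{s-1}\le0$. If $i\in C_{s-1}$ is settled, then it is a definite defective after stage $s-1$ of the run on $S+i$. The test $t$ that shows this is a negative test of stage $s-1$ in the run on $S$. All other items of $A_t$ are cleared by other negative tests, so they are shared. Assign $i$ to $t$.

A test with $u$ private and $m$ shared items is assigned no item if $u\ge2$, at most one if $u=1$, and at most $m$ if $u=0$. Its share of $|C_{s-1}|$ is at most $u+m/2$. So the claim follows from the three inequalities
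\begin{align*}
u+m/2&\le(1+\lambda)^{u+m} &&\text{by \eqref{cube}},\\
1+\lambda+m/2&\le(1+\lambda)(1+m\lambda)\le(1+\lambda)^{1+m} &&\text{as }\lambda(1+\lambda)>1/2,\\
m\lambda+m/2&\le1+m\lambda+\tbinom m2\lambda^2\le(1+\lambda)^m .
\end{align*}
The last line uses $\lambda^2>1/6$ and $(m-3)(m-4)\ge0$.

Write $\sum^*$ for a sum over the negative tests $t$ of stages $j\le s-2$. Lemma \ref{count} now gives
\begin{equation}\label{reduced}
n-\E T\le\E\sum\nolimits^*G_t-\E F .
\end{equation}

\emph{Step 3: payments.} For any test with $w_t\in\{2,3\}$, its \emph{pair} is the two lowest-numbered items of $A_t$. A negative test in a stage $j\le s-2$ is \emph{clean} if $w_t\in\{2,3\}$ and $m_t=0$. A \emph{fork} is a pair $(S,t)$ such that $t$ is clean in the run on $S$. A set $S$ and an item $i$ belong to at most one fork, since $t$ must be the unique test that clears $i$.

Consider a fork in stage $j$ with pair $\{a,b\}$. Its \emph{end} is the first stage $j'>j$ in which $S+a$ and $S+b$ give different outcomes. Name the two items so that some test of stage $j'$ contains $a$ and avoids $S+b$.

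A \emph{payer} is a pair $(X,i)$, where $X$ is a set of items and $i\notin X$. It has weight $\PP(X)$, so the payers have total weight $qn$. They make the following payments, each dated $j$.
\begin{itemize}
\item $(X,i)$ makes a \emph{clearing} payment $v_j$ if, in the run on $X$, the item $i$ is cleared in stage $j\le s-2$ and lies in a negative test of that stage with $w_t\ge2$.
\item For each fork as above, $(S+b,a)$ makes a \emph{full} payment $v_j$, and $(S+a,b)$ makes a \emph{partial} payment $v_j-v_{j+2}$.
\end{itemize}
The weighted total $\Pi$ of all payments satisfies
\begin{equation}\label{Pi}
\Pi\ge\E\sum\nolimits^*\left[\mathbf 1\{w_t\ge2\}\,v_j\sum_{i\in A_t}\frac1{d_i}+\mathbf 1\{t\text{ clean}\}\,\lambda(2v_j-v_{j+2})\right].
\end{equation}

Order the payments of each payer by date, breaking ties arbitrarily. A clearing payment has a strictly later date than any fork payment, because the payer's item is still a possible defective after the stage of a fork. Call a payment \emph{excess} if its date is at most the end of the fork of some preceding payment.

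After a full payment, the item is cleared by the end of the fork, so all further payments are excess. After a partial payment dated $j$, any payment that is not excess is dated at least $j+2$. By telescoping, the payments of a payer that are not excess add up to at most $v_1$. Writing $\Pi_{\mathrm{ex}}$ for the weighted total of the excess payments, we obtain
\begin{equation}\label{budget}
\Pi\le qn\,v_1+\Pi_{\mathrm{ex}} .
\end{equation}

\emph{Step 4: excess payments.} Take an excess payment by $(X,i)$, dated $l$. Choose a preceding payment that makes it excess. That payment comes from a fork $(S,t_0)$ in a stage $j\le l$, with pair $\{i,a\}$ and $X=S+a$. By the definition of the end, $S+i$ and $X$ agree before stage $l$. Also, $S$ and $i$ determine the fork, and hence the payer.

Suppose first that the excess payment is a clearing payment, so that $j<l$. Some negative test $t$ in stage $l$ of the run on $X$ has distinct items $i,x\in A_t$. The set $Y=S+i+x$ agrees with $X$ before stage $l$, by Lemma \ref{basic}(i). In the run on $Y$, the defectives in $t$ are exactly $i$ and $x$. The test $t_0$ is positive and avoids $S$, so $t$ is a repeat.

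We have $\PP(Y)=\lambda\PP(X)$, and $(Y,t,i)$ determines the payment. Given $(Y,t)$ there are two choices for $i$. So these payments have weighted total at most $(2v^*/\lambda)\,\E F$.

Suppose instead that the excess payment comes from a fork $(X-x,t)$ in stage $l$, with pair $\{i,x\}$. The two forks are different, so $x\ne a$ and hence $x\in S$. The sets $X-x$, $X$ and $Y=S+i$ agree before stage $l$. In the run on $Y$, the defectives in $t$ are exactly $i$ and $x$. We have $\PP(Y)=\PP(X)$, and $(Y,t,i)$ determines the payment. There are two cases.
\begin{itemize}
\item The test $t$ is a repeat in the run on $Y$. These payments have weighted total at most $2v^*\,\E F$.
\item The test $t$ is not a repeat. Then $j=l$, since otherwise $t_0$ would make it one. Moreover $S-x=Y\setminus A_t$ agrees with $Y$ before stage $l$. In the run on $S-x$, both $t$ and $t_0$ are negative tests of stage $l$ containing $i$. They are different, as only $t$ contains $x$. So $i$ is a shared item of $t$.

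The triple $(S-x,t,i)$ determines $x$, as the other member of the pair of $t$, and hence the payment. Since $\PP(X)=\lambda^2\PP(S-x)$, these payments have weighted total at most $\lambda^2\,\E\sum^*\mathbf 1\{w_t\ge2\}\,v_jm_t$.
\end{itemize}
As $2v^*(1+1/\lambda)=2v^*/p<1$, we conclude that
\begin{equation}\label{excess}
\Pi_{\mathrm{ex}}\le\E F+\lambda^2\,\E\sum\nolimits^*\mathbf 1\{w_t\ge2\}\,v_jm_t .
\end{equation}

\emph{Step 5: each test is paid for.} Together, \eqref{Pi}, \eqref{budget} and \eqref{excess} give $\E\sum^*L_t-\E F\le qn\,v_1$, where
\[ L_t=\mathbf 1\{w_t\ge2\}\,v_j\left(\sum_{i\in A_t}\frac1{d_i}-\lambda^2m_t\right)+\mathbf 1\{t\text{ clean}\}\,\lambda(2v_j-v_{j+2}) . \]
By \eqref{reduced}, our goal \eqref{goal} follows once we show that $G_t\le L_t$ for every test in the sum. Write $v=v_j$.

If $w_t\le1$, then $G_t\le0=L_t$. If $t$ is clean with $w_t=2$, then $G_t=g=L_t$ by \eqref{rec}. If $t$ is clean with $w_t=3$, then by \eqref{chain}
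\[ G_t=g+1-\lambda(1+\lambda)^2\le g+v=L_t . \]

In the remaining cases $w_t\ge2$ and $t$ is not clean. Since $\lambda^2<1/2$, a shared item contributes $(1+\lambda-v)/d_i+\lambda^2v\le(1+\lambda)/2$ to $G_t-L_t$. Hence $G_t-L_t\le\Delta(u_t,m_t)$, where
\[ \Delta(u,m)=u(1-v)+\lambda\mathbf 1\{u\ge1\}+\frac{m(1+\lambda)}2-(1+\lambda)^{u+m} . \]
When $u+m\ge2$, increasing $m$ decreases $\Delta$, because $\lambda(1+\lambda)>1/2$. If also $u\ge1$, then increasing $u$ does not increase $\Delta$, by \eqref{chain}. So three cases suffice:
\begin{align*}
\Delta(0,2)&=-\lambda(1+\lambda),\\
\Delta(1,1)&=(1+\lambda)\left(\tfrac12-\lambda\right)-v,\\
\Delta(4,0)&\le4-4v+\lambda-3(1+\lambda)=2\left(\tfrac12-\lambda\right)-4v .
\end{align*}
The last line uses $(1+\lambda)^3\ge3$. All three are at most $0$, by \eqref{chain} and $v\ge0$. This proves \eqref{goal}.
\end{proof}

\end{document}
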